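# Fitting a Fixed Number of Arrivals of Any Digitized Waveform from \(N^{o(1)}\) Fourier Measurements

Claude

*Autonomous unpublished manuscript*

A seismic record often contains several delayed copies of one waveform, and a sensor network must fit these arrivals without transmitting either the waveform or the record in full. In this paper the waveform is any nonzero sequence of \(N\) integers of polynomial size, delays are cyclic, and the number \(k\) of arrivals is fixed. There are two main results. Firstly, \(\varepsilon^{-2}N^{o(1)}\) weighted Fourier coefficients of the waveform preserve, within a factor \(1\pm\varepsilon\), the energy of every linear combination of \(k\) delayed copies. Secondly, the same frequencies, measured on any fixed record, give with probability 0.9 a fit whose residual energy is within \(1+\varepsilon\) of the optimum. Nothing is assumed about the spectrum or the spacing of the arrivals. For \(k\ge4\), neither \(N^{o(1)}\) bound can be replaced by a power of \(\log N\). The underlying theorem holds in every finite abelian group. It also shows that matching vector codes with a bounded number of inner product values have superpolynomial length, whatever the modulus. All results are asymptotic in \(N\).

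## 1. Introduction

In volcano monitoring, sensors compress their records and a coordinator extracts arrival times. The scheme in [1] reconstructs each record under a wavelet tree model and then picks the P-phase. Its compression rate is therefore tied to the sparsity of the waveform, although only a few numbers are wanted in the end. This paper asks how much compression is possible when the waveform has no sparsity at all.

Let \(x\) be a reference waveform and \(y\) a record. A direct arrival with echoes is modeled by \(y\approx h*x\), where the filter \(h\) has at most \(k\) nonzero taps at unknown positions. A coordinator that holds all of \(x\) can fit \(h\) from a few Gaussian measurements of \(y\). To compress \(x\) as well, it is natural to use Fourier measurements, because a delay only changes their phases.

Two difficulties arise. Firstly, the spectrum of \(x\) is arbitrary, so delayed copies can be almost linearly dependent. The energy of \(h*x\) may then be tiny and carried by a few frequencies that depend on \(h\). The compressive matched filter [2] treats one arrival, with bounds that depend on how evenly the spectrum is spread. The leverage score bounds for sparse exponential sums in [3, 4] concern particular weights, namely uniform, Gaussian, and Laplace densities.

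Secondly, the methods available for arbitrary signals compare only two copies. Distances under cyclic shifts have sketches of size about \(\sqrt N\) [5, 6], and approximate Hamming matching of one pattern in a stream is possible in space \(N^{2/5+o(1)}\) at fixed accuracy [7]. Preserving the energies of the differences \(x-x(\cdot-t)\) amounts to sparsifying a Cayley graph, for which polylogarithmic bounds are known [8, 9]. Approximate periods can be added, but relations among three or more copies have no such closure property. For \(k\) taps, the covering argument behind the \(\sqrt N\) sketches gives only about \(N^{1-1/k}\).

We prove the following for fixed \(k\), cyclic delays, and integer waveforms of polynomial amplitude.

1. A Fourier matrix with \(\varepsilon^{-2}N^{o(1)}\) rows, designed from \(x\), is a near isometry on all outputs \(h*x\) (Theorem 1).
2. Least squares on these measurements gives a nearly optimal fit of \(k\) arrivals (Theorem 8).
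3. For \(k\ge4\), both tasks require more than any power of \(\log N\) (Theorem 9).

The obstruction in the third result comes from the matching vector families used in locally decodable codes [10, 11]. In the other direction, our upper bound limits those families. For families in \(\mathbb Z_m^n\) with a bounded number of inner product values and arbitrary \(m\), the best size bounds known to us are \(O(m^{n/2})\) [12] and, for three values, \(m^{n/6+O(\log n)}\) [13]. For fixed \(m\), the bound \(2^{O(n/\log n)}\) follows from [12] and the polynomial Freiman–Ruzsa theorem [14]. Corollary 10 gives \((m^n)^{o(1)}\) uniformly in \(m\).

Sampling by sensitivity is a standard method [3, 15], and the new part is the bound on the total sensitivity. Its proof borrows the iterated difference sets of approximate duality [16, 17] and a descent in the spirit of [12]. Those works use a Freiman theorem to find a constant submatrix. We look for a submatrix of small approximate rank instead, which needs no Freiman theorem and works in cyclic groups.

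Section 2 designs and analyzes the matrix, Section 3 gives the fitting algorithm, Section 4 proves the lower bounds and the consequence for codes, and Section 5 concludes.

## 2. Fourier Measurement Matrix

**(A) Design of the Matrix.** Signals are indexed by \(\mathbb Z_N\), convolution is cyclic, and \(\|\cdot\|\) is the Euclidean norm. A *\(k\)-tap filter* is a vector \(h\in\mathbb C^N\) with at most \(k\) nonzero entries. Put
\[
\hat x(g)=N^{-1/2}\sum_jx(j)e^{-2\pi ijg/N},\qquad H(g)=\sum_th(t)e^{-2\pi itg/N},
\]
so that \(h*x\) has transform \(H\hat x\). For \(x\ne0\), define the sensitivities and the sampling distribution by
\[
\sigma(g)=\max_{\substack{h\ 2k\text{-tap}\\ h*x\ne0}}\frac{|H(g)\hat x(g)|^2}{\|h*x\|^2},\qquad S=\sum_g\sigma(g),\qquad p(g)=\frac{\sigma(g)}S. \tag{1}
\]
Draw \(g_1,\dots,g_M\) independently from \(p\). The measurement matrix \(\Phi\) is given by
\[
(\Phi y)_i=\frac{\hat y(g_i)}{\sqrt{Mp(g_i)}}. \tag{2}
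\]

**(B) Isometry Analysis of the Matrix.**

**Theorem 1.** *Fix \(k\ge1\), \(A\ge1\), and \(0<\gamma<1\), and let \(N\ge N_0(k,A,\gamma)\). Every nonzero \(x\in\mathbb Z^N\) with \(\max_j|x(j)|\le N^A\) satisfies \(S\le N^{\gamma/2}\).*

*Let \(0<\varepsilon\le1/2\), \(\eta=\varepsilon/15\), and \(M=\lfloor\varepsilon^{-2}N^\gamma\rfloor\). With probability at least 0.95, all \(2k\)-tap filters satisfy*
\[
(1-\eta)\|h*x\|^2\le\|\Phi(h*x)\|^2\le(1+\eta)\|h*x\|^2. \tag{3}
\]
*In particular, a message of \(O_{k,A}(M\log(N/\varepsilon))\) bits determines all these energies within a factor \(1\pm\varepsilon\).*

The proof rests on a statement about an arbitrary abelian group \(G\) of order \(N\). Write \(\chi(t,g)\) for the value at \(t\in G\) of the character \(g\in\widehat G\). Both groups are written additively, \(jB\) denotes the \(j\)-fold sumset of \(B\), and \(0B=\{0\}\). The symbol \(\mathbb E\) over a set denotes the uniform average. "Large \(N\)" always means large in terms of the fixed parameters only.

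**Theorem 2.** *For \(k\ge1\), \(A\ge1\), and \(0<\gamma<1\), there is \(\beta>0\) such that the following holds for large \(N\). Let \(F\subseteq\widehat G\) be nonempty, let \(t_1,\dots,t_k:F\to G\) be any maps, and let \(w_1,\dots,w_k\) be complex \(F\times F\) matrices of rank at most \(N^\beta\) with entries of modulus at most \(N^A\). Put*
\[
Q(f,g)=\sum_{l=1}^kw_l(f,g)\,\chi(t_l(f),g). \tag{4}
\]
*If \(|Q(f,f)|\ge1\) for all \(f\in F\), then \(\mathbb E_{g\in F}|Q(f,g)|^2>N^{-\gamma}\) for some \(f\in F\).*

Theorem 1 needs only coefficient matrices of rank one. Allowing larger rank makes an induction on \(k\) possible.

We use two classical results, both found in [18].

* **Balog–Szemerédi–Gowers.** There is an absolute constant \(C_0\) with the following property. If \(R\ge2\) and \(X\) contains at least \(|X|^3/R\) solutions of \(a-b=c-d\), then some \(B\subseteq X\) has \(|B|\ge R^{-C_0}|X|\) and \(|B-B|\le R^{C_0}|B|\).
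* **Plünnecke–Ruzsa.** If \(|B-B|\le K|B|\), then \(|aB-bB|\le K^{a+b}|B|\) for all integers \(a,b\ge0\).

Let \(\operatorname{rank}_\delta X\) be the least rank of a matrix within \(\delta\) of \(X\) in every entry. For nonempty \(B\subseteq G\), let \(\pi_B\) be the uniform probability measure on \(B\), and put
\[
\hat\pi_B(g)=\mathbb E_{t\in B}\chi(t,g),\qquad \operatorname{Spec}_\theta(B)=\{g:|\hat\pi_B(g)|\ge\theta\}.
\]
Five lemmas are needed. The first two show that a set with few differences and its spectrum form a block of small approximate rank.

**Lemma 3.** *For \(0<\theta,\vartheta\le1\),*
\[
|\operatorname{Spec}_\theta(B)+\operatorname{Spec}_\vartheta(B)|\le\frac{N|B-B|}{(\theta\vartheta|B|)^2}.
\]

*Proof.* For \(a\in B-B\), put \(\varphi_a(g)=\sum_{t\in B\cap(B+a)}\chi(t,g)\). Then
\[
\sum_a\chi(-a,g')\varphi_a(g+g')=|B|^2\hat\pi_B(g)\hat\pi_B(g').
\]
By Cauchy–Schwarz, each \(s\) in the sum of the two spectra satisfies \(\sum_a|\varphi_a(s)|^2\ge(\theta\vartheta)^2|B|^4/|B-B|\). By Parseval's identity,
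\[
\sum_{s\in\widehat G}\sum_a|\varphi_a(s)|^2=N\sum_a|B\cap(B+a)|=N|B|^2.
\]
Comparing the two proves the lemma. ∎

**Lemma 4.** *Let \(|B-B|\le K|B|\), let \(0<\theta,\vartheta\le1\), and let \(r\ge1\) be an integer. With \(\delta=\vartheta^r\sqrt{2N}\), the matrix \(\chi\) on \(B\times\operatorname{Spec}_\theta(B)\) has*
\[
\operatorname{rank}_\delta\le2K^{2r+2}(\theta\vartheta)^{-2}.
\]

*Proof.* We use the trace argument for time- and band-limited functions [19]. Let \(\varphi=1_{B-rB}*\pi_B^{*r}\). This function equals 1 on \(B\). It is supported on \(Z=(r+1)B-rB\), and \(|Z|\le K^{2r+1}|B|\). The part of its character expansion outside \(\operatorname{Spec}_\vartheta(B)\) has norm at most \(\vartheta^r\sqrt N\).

Let \(\Omega=\operatorname{Spec}_\theta(B)+\operatorname{Spec}_\vartheta(B)\), and let \(\Pi\) be the orthogonal projection onto the span of the characters in \(\Omega\). The operator \(Y=1_Z\Pi1_Z\) satisfies \(0\preceq Y\preceq I\). By Lemma 3,
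\[
\operatorname{tr}Y=|Z||\Omega|/N\le K^{2r+2}(\theta\vartheta)^{-2}.
\]
For \(g\in\operatorname{Spec}_\theta(B)\), the function \(v_g=\varphi\,\chi(\cdot,g)\) is supported on \(Z\), and
\[
\langle(I-Y)v_g,v_g\rangle=\|v_g-\Pi v_g\|^2\le\vartheta^{2r}N.
\]
Thus \(v_g\) lies within Euclidean distance \(\delta\) of the span of the eigenvectors of \(Y\) with eigenvalue at least \(1/2\). This span does not depend on \(g\) and has dimension at most \(2\operatorname{tr}Y\). Restricting to \(B\) finishes the proof. ∎

For a nonempty \(F\subseteq\widehat G\) and a map \(u:F\to G\), define
\[
\operatorname{bias}(u,F)=\mathbb E_{f,f'\in F}\bigl|\mathbb E_{g\in F}\chi(u(f)-u(f'),g)\bigr|^2.
\]

**Lemma 5.** *For \(A\ge1\) and \(0<\gamma<1\), there is \(\beta>0\) such that the following holds for large \(N\). If \(\operatorname{bias}(u,F)\ge N^{-\beta}\), then there are \(T,E\subseteq F\), each of size at least \(N^{-\gamma}|F|\), with*
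\[
\operatorname{rank}_{N^{-A}}\bigl(\chi(u(f),g)\bigr)_{f\in T,\,g\in E}\le N^\gamma.
\]

*Proof.* Put
\[
\psi(t)=|\mathbb E_{g\in F}\chi(t,g)|^2=\mathbb E_{g,g'\in F}\chi(t,g-g'),\qquad \ell=\lfloor2\log_2N\rfloor+1.
\]
For a probability measure \(a\) on \(G\), let \(a^\circ\) be the law of the difference of two independent samples from \(a\).

Suppose that the nonzero values of \(a\) are at least \(1/N\), and that \(\psi\) has mean at least \(\rho\) under \(a^\circ\). The set \(\{\psi\ge\rho/2\}\) then has mass at least \(\rho/2\). The nonzero values of \(a^\circ\) lie in \(\ell\) dyadic ranges, so one range cuts out of this set a subset \(X\) of mass at least \(\rho/(2\ell)\). With \(\theta=\rho/(4\ell)\), we get \(a^\circ\ge\theta\pi_X\) pointwise and \(\psi\ge\theta\) on \(X\). Moreover,
\[
\mathbb E_{t,t'\in X}\psi(t-t')=\mathbb E_{g,g'\in F}|\hat\pi_X(g-g')|^2\ge(\mathbb E_{t\in X}\psi(t))^2\ge\theta^2.
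\]
The step can therefore be repeated with \(\pi_X\) in place of \(a\).

Start with the law \(a_0\) of \(u(f)\) for uniform \(f\in F\). We obtain sets \(X_j\) and measures \(a_j=\pi_{X_j}\), for \(j\ge1\), such that
\[
a_{j-1}^\circ\ge\theta_ja_j,\qquad \psi\ge\theta_j\text{ on }X_j,\qquad \theta_1=\frac{N^{-\beta}}{4\ell},\qquad\theta_{j+1}=\frac{\theta_j^2}{4\ell}. \tag{5}
\]
Let \(J\) be an integer to be chosen below, and set \(\kappa=1/J\) and \(\beta=\kappa2^{-J-2}\). For large \(N\), we have \(\theta_1\cdots\theta_{J+1}\ge N^{-\kappa}\).

Since \(|X_{J+1}|\le N\), some \(1\le j\le J\) has \(|X_{j+1}|\le N^\kappa|X_j|\). The number of solutions of \(a-b=c-d\) in \(X_j\) is
\[
|X_j|^4\|a_j^\circ\|^2\ge|X_j|^4\theta_{j+1}^2/|X_{j+1}|\ge N^{-3\kappa}|X_j|^3.
\]
Hence some \(B\subseteq X_j\) has \(|B|\ge|X_j|/K\) and \(|B-B|\le K|B|\), where \(K=N^{3C_0\kappa}\).

To choose the rows, note that \(a_{i-1}^\circ\) is an average of translates of \(a_{i-1}\). So (5) gives
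\[
\max_za_{i-1}(z+B)\ge\theta_i\max_za_i(z+B).
\]
Applying this for \(i=j,\dots,1\), we find \(z\) such that \(T=u^{-1}(z+B)\) has size at least \(N^{-\kappa}|F|/K\).

To choose the columns, put \(\theta=N^{-\kappa}/2\). We have
\[
\mathbb E_{g,g'\in F}\hat\pi_B(g-g')=\mathbb E_{t\in B}\psi(t)\ge2\theta.
\]
Thus \(g-g'\in\operatorname{Spec}_\theta(B)\) with probability at least \(\theta\). For some \(g_0\), the set \(E=F\cap(g_0+\operatorname{Spec}_\theta(B))\) has size at least \(\theta|F|\).

The translations by \(z\) and \(g_0\) only multiply rows and columns by scalars of modulus one. Apply Lemma 4 with \(\vartheta=N^{-\gamma/4}\) and \(r=\lceil4(A+1)/\gamma\rceil\). The error is at most \(N^{-A}\), and the rank is at most \(8K^{2r+2}N^{2\kappa+\gamma/2}\). Since \(r\) does not depend on \(J\), a sufficiently large \(J\) gives the required bounds on the rank, \(|T|\), and \(|E|\). ∎

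The block \(T\times E\) may miss the diagonal. The next lemma produces a principal block.

**Lemma 6.** *For \(A\ge1\) and \(0<\gamma<1\), there is \(\beta>0\) such that the following holds for large \(N\). Let \(\mathcal U\) be a family of maps \(F\to G\). Suppose that each \(F'\subseteq F\) with \(|F'|\ge N^{-\gamma}|F|\) has \(\operatorname{bias}(u,F')\ge N^{-\beta}\) for some \(u\in\mathcal U\). Then there are \(u\in\mathcal U\) and \(T\subseteq F\), with \(|T|\ge N^{-\gamma}|F|\), such that*
\[
\operatorname{rank}_{N^{-A}}\bigl(\chi(u(f),g)\bigr)_{f,g\in T}\le N^\gamma.
\]

*Proof.* Put \(J=\lceil2/\gamma\rceil\) and \(\gamma'=\gamma/(4J)\). Take \(\beta\) from Lemma 5 with parameters \(A+1\) and \(\gamma'\). Starting from \(F_0=F\), apply that lemma for \(i=0,\dots,J-1\). It gives \(u_i\in\mathcal U\) and subsets \(T_i,F_{i+1}\subseteq F_i\) of relative size at least \(N^{-\gamma'}\). On \(T_i\times F_{i+1}\), the matrix \(\chi(u_i(f),g)\) is within \(N^{-A-1}\) of a matrix \(P_i\) of rank at most \(N^{\gamma'}\). All these sets have size at least \(N^{-\gamma}|F|\), so the hypothesis applies at each step.

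Let \(Z_i=JF_{i+1}-JF_{i+1}\). Choose a maximal set \(Y_i\subseteq F_i\) in which no two distinct elements differ by an element of \(Z_i\). Then \(F_i\subseteq Y_i+Z_i\). The sets \(y+(J-i-1)F_{i+1}\), for \(y\in Y_i\), are disjoint subsets of \((J-i)F_i\). Consequently
\[
|(J-i)F_i|\ge|Y_i|\,|(J-i-1)F_{i+1}|,\qquad\text{and so}\qquad\prod_{i<J}|Y_i|\le|JF_0|\le N.
\]
Fix \(i\) with \(|Y_i|\le N^{1/J}\le N^{\gamma/2}\).

For each \(g\in F_i\), fix a representation \(g=y(g)+\sum_{a=1}^J(e_a(g)-e'_a(g))\), with \(y(g)\in Y_i\) and \(e_a(g),e'_a(g)\in F_{i+1}\). For \(f\in T_i\), approximate \(\chi(u_i(f),g)\) by
\[
\chi(u_i(f),y(g))\prod_{a=1}^JP_i(f,e_a(g))\,\overline{P_i(f,e'_a(g))}.
\]
The error is at most \((1+N^{-A-1})^{2J}-1\le N^{-A}\). Rank is submultiplicative under entrywise products, so this matrix has rank at most \(|Y_i|N^{2J\gamma'}\le N^\gamma\). Take \(u=u_i\) and \(T=T_i\subseteq F_i\). ∎

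The last lemma is a form of the reweighting theorem of [20].

**Lemma 7.** *Let \(W\subseteq\mathbb C^F\) be a subspace of dimension at most \(D\), where \(D\ge1\). There is \(d:F\to[0,1]\), equal to 1 on at least half of \(F\), such that*
\[
d(g)|w(g)|^2\le2D\,\mathbb E_F\bigl[d|w|^2\bigr]\qquad(w\in W,\ g\in F). \tag{6}
\]

*Proof.* Write the members of \(W\) as \(w(g)=a_g^*c\), with \(c\in\mathbb C^{\dim W}\). Put \(\alpha=2D/|F|\). For \(\lambda>0\), minimize
\[
\log\det\Bigl(\lambda I+\sum_ge^{-s_g}a_ga_g^*\Bigr)+\alpha\sum_gs_g
\]
over \(s\ge0\). A minimizer exists because the first term is bounded below. At a minimizer, put \(d(g)=e^{-s_g}\) and
\[
\tau_g=d(g)\,a_g^*\Bigl(\lambda I+\sum_{g'}d(g')a_{g'}a_{g'}^*\Bigr)^{-1}a_g.
\]
The partial derivatives are \(\alpha-\tau_g\). Thus \(\tau_g\le\alpha\), with equality whenever \(d(g)<1\). Since \(\sum_g\tau_g\le D\), at most \(|F|/2\) points have \(d(g)<1\). Cauchy–Schwarz gives
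\[
d(g)|w(g)|^2\le\alpha\Bigl(\lambda\|c\|^2+\sum_{g'}d(g')|w(g')|^2\Bigr).
\]
Let \(\lambda\to0\) along a sequence on which \(d\) converges and the set \(\{d=1\}\) is constant. ∎

*Proof of Theorem 2.* We use induction on \(k\). Suppose that every row of \(Q\) has mean square at most \(N^{-\gamma}\), and let \(0<\beta\le\gamma/4\).

*Step 1: cancellation forces bias.* Take any \(F'\subseteq F\) with \(|F'|\ge N^{-\gamma/2}|F|\). In this step, averages and inner products are normalized over \(F'\). Every row of \(Q\) has mean square at most \(N^{-\gamma/2}\) on \(F'\).

Let \(W\) be the span of the rows of all the \(w_l\), restricted to \(F'\). Its dimension is at most \(D=kN^\beta\). Take \(d\) from Lemma 7. For \(f\in F'\) with \(d(f)=1\), put
\[
b_f=\sum_l\mathbb E\bigl[d|w_l(f,\cdot)|^2\bigr].
\]
By (6),
\[
1\le|Q(f,f)|^2\le k\sum_l|w_l(f,f)|^2\le2kDb_f.
\]
For large \(N\), it follows that
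\[
\mathbb E\bigl[d|Q(f,\cdot)|^2\bigr]\le N^{-\gamma/2}\le b_f/2. \tag{7}
\]
If \(k=1\), the left side equals \(b_f>0\). This contradiction proves the base case.

Let \(k\ge2\). Expanding the square in (7) gives indices \(l\ne l'\) such that
\[
|\mathbb E_g\,z(g)\chi(u(f),g)|\ge\frac{b_f}{2k^2},\qquad u=t_l-t_{l'},\qquad z=d\,w_l(f,\cdot)\overline{w_{l'}(f,\cdot)}.
\]
By (6), \(\mathbb E|z|^2\le2Db_f^2\). Also, \(\bar z\) belongs to \(V=\operatorname{span}\{dw\overline{w'}:w,w'\in W\}\), which has dimension at most \(D^2\) and does not depend on \(f\). So the projection of \(\chi(u(f),\cdot)\) onto \(V\) has squared norm at least \(1/(8k^4D)\).

One pair \((l,l')\) serves for at least a fraction \(1/(2k^2)\) of \(F'\). Fix this pair and sum over an orthonormal basis of \(V\). Some unit vector \(v\) then satisfies
\[
\mathbb E_{f\in F'}|\langle\chi(u(f),\cdot),v\rangle|^2\ge(16k^6D^3)^{-1}.
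\]
Thus the average of the orthogonal projections onto the unit vectors \(\chi(u(f),\cdot)\) has an eigenvalue at least this large. The trace of its square is \(\operatorname{bias}(u,F')\). For large \(N\), therefore,
\[
\operatorname{bias}(t_l-t_{l'},F')\ge(16k^6D^3)^{-2}\ge N^{-7\beta}. \tag{8}
\]

*Step 2: merging two terms.* Let \(\beta_1\) be given by the induction hypothesis for \((k-1,A+1,\gamma/2)\). Put \(\gamma_1=\min(\beta_1/2,\gamma/4)\), and let \(\beta_2\) be given by Lemma 6 for \((A+1,\gamma_1)\). Choose
\[
\beta=\min(\beta_2/7,\ \beta_1/4,\ \gamma/4).
\]
By (8), Lemma 6 applies to the maps \(t_l-t_{l'}\) with \(l\ne l'\). After relabeling, there is \(T\subseteq F\) of size at least \(N^{-\gamma_1}|F|\) such that, on \(T\times T\), the matrix \(\chi(t_k(f)-t_{k-1}(f),g)\) is within \(N^{-A-1}\) of a matrix \(P\) of rank at most \(N^{\gamma_1}\).

On \(T\times T\), replace the last two terms of (4) by
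\[
\bigl(w_{k-1}(f,g)+w_k(f,g)P(f,g)\bigr)\chi(t_{k-1}(f),g).
\]
The resulting matrix \(Q'\) is within \(1/N\) of \(Q\) in every entry. For large \(N\), the matrix \(2Q'\) has the following properties.

* Its diagonal entries have modulus at least 1.
* Its rows have mean square at most \(8(N^{\gamma_1-\gamma}+N^{-2})\le N^{-\gamma/2}\).
* It has \(k-1\) terms, whose coefficient matrices have rank at most \(2N^{\beta+\gamma_1}\le N^{\beta_1}\) and entries of modulus at most \(6N^A\le N^{A+1}\).

This contradicts the induction hypothesis. ∎

*Proof of Theorem 1.* The Gram matrix of at most \(2k\) shifts of \(x\) is an integer positive semidefinite matrix with trace at most \(2kN^{2A+1}\). The product of its nonzero eigenvalues is a positive integer. Hence each of them is at least \(N^{-A_1}\), for some \(A_1=A_1(k,A)\). Removing from \(h\) its component in the kernel changes neither \(h*x\) nor the allowed tap positions. We may therefore assume in (1) that
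\[
\|h\|^2\le N^{A_1}\|h*x\|^2. \tag{9}
\]

Suppose that \(S>N^{\gamma/2}\). Frequencies with \(\sigma(g)\le1/N\) contribute at most 1. Splitting the others dyadically gives \(s\ge1/(2N)\) such that \(F=\{g:s<\sigma(g)\le2s\}\) has \(s|F|\ge N^{\gamma/4}\).

For \(f\in F\), choose a maximizer \(h_f\) in (1), scaled so that \(H_f(f)\hat x(f)=1\). Then \(\|h_f*x\|^2<1/s\le2N\). The matrix \(Q(f,g)=H_f(g)\hat x(g)\) has the form (4) with \(2k\) terms. Its coefficient matrices have rank at most one and, by (9), polynomially bounded entries. Its diagonal entries are 1, and its rows have mean square at most \(1/(s|F|)\le N^{-\gamma/4}\). This contradicts Theorem 2, so \(S\le N^{\gamma/2}\).

The outputs of \(2k\)-tap filters form a union of at most \(N^{2k}\) subspaces of dimension at most \(2k\). For \(v\) in any of them,
\[
|(\Phi v)_i|^2\le\frac SM\|v\|^2,\qquad\mathbb E\|\Phi v\|^2=\|v\|^2. \tag{10}
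\]
The matrix Chernoff bound [21] says that a sum of independent positive semidefinite \(n\times n\) matrices, each of norm at most \(R\) and with total mean \(I\), deviates from \(I\) by more than \(\eta\le1\) with probability at most \(2ne^{-\eta^2/(3R)}\). Hence (3) fails with probability at most \(4kN^{2k}e^{-\eta^2M/(3S)}\le0.05\).

Finally,
\[
\|\Phi(h*x)\|^2=\sum_i\omega_i|H(g_i)|^2,\qquad\omega_i=\frac{S|\hat x(g_i)|^2}{M\sigma(g_i)}.
\]
A one-tap filter and (9) show that \(\|x\|^{-2}\le\sigma(g_i)/|\hat x(g_i)|^2\le2kN^{A_1}\). So \(O_{k,A}(\log(N/\varepsilon))\) bits specify \(g_i\) exactly and \(\omega_i\) to relative accuracy \(\eta\). For a draw satisfying (3), this list is the required message. ∎

## 3. Multiple-Arrival Fitting

**(A) Overview of the Algorithm.**

1. From \(x\), compute \(p\) and draw \(g_1,\dots,g_M\). Keep the values \(g_i\), \(p(g_i)\), and \(\hat x(g_i)\). The rest of \(x\) may be discarded.
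2. The sensor receives the frequencies and returns \(\hat y(g_1),\dots,\hat y(g_M)\). These are running sums, so it need not store \(y\).
3. The coordinator returns a \(k\)-tap filter \(\tilde h\) minimizing
\[
\|\Phi(y-h*x)\|^2=\frac1M\sum_i\frac{|\hat y(g_i)-H(g_i)\hat x(g_i)|^2}{p(g_i)}.
\]

The positions of the taps are the fitted arrival times.

**(B) Error Bound Analysis of the Algorithm.**

**Theorem 8.** *Under the assumptions of Theorem 1, for each fixed \(y\in\mathbb C^N\), with probability at least 0.9,*
\[
\|y-\tilde h*x\|^2\le(1+\varepsilon)\min_{h\ k\text{-tap}}\|y-h*x\|^2. \tag{11}
\]

*Proof.* Let \(h_0\) attain the minimum, and put \(e=y-h_0*x\). For an output \(v\) of a \(2k\)-tap filter, define
\[
Z(v)=\langle\Phi v,\Phi e\rangle-\langle v,e\rangle.
\]
This has mean zero, because \(\hat v\) vanishes wherever \(p\) does.

Take a \(1/2\)-net of the unit sphere in each of the subspaces used for (10). Together the nets have at most \(5^{4k}N^{2k}\) points. Since \(Z\) is linear, its largest modulus on the spheres is at most twice its largest modulus on the nets. For unit \(v\), (10) gives
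\[
\sum_i|(\Phi v)_i(\Phi e)_i|^2\le\frac SM\|\Phi e\|^2,
\]
and \(\mathbb E\|\Phi e\|^2\le\|e\|^2\). Symmetrization and the maximal inequality for Rademacher sums now yield
\[
\mathbb E\sup_{\|v\|=1}|Z(v)|\le C\sqrt{\frac{Sk\log N}M}\,\|e\|,
\]
with an absolute constant \(C\). For large \(N\), this is at most \(\eta\|e\|/20\). By Markov's inequality and Theorem 1, with probability at least 0.9 both (3) and the bound \(|Z(v)|\le\eta\|v\|\|e\|\) hold for all such \(v\).

Take \(v=(\tilde h-h_0)*x\). The choice of \(\tilde h\) gives \(\|\Phi v\|^2\le2\operatorname{Re}\langle\Phi v,\Phi e\rangle\), and therefore
\[
(1-\eta)\|v\|^2\le2\operatorname{Re}\langle v,e\rangle+2\eta\|v\|\|e\|.
\]
In particular, \(\|v\|\le3\|e\|\). Using the same inequality again,
\[
\|e-v\|^2\le\|e\|^2+\eta\|v\|^2+2\eta\|v\|\|e\|\le(1+15\eta)\|e\|^2.
\]
Since \(15\eta=\varepsilon\), this is (11). ∎

## 4. Lower Bounds and Discussion

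**(A) Limits on Compression.**

**Theorem 9.** *Fix an integer \(r\ge2\) and let \(k\ge2^r\). There is \(c=c(r)>0\) such that the following holds for large \(N\), with*
\[
L=\left\lfloor\exp\left(c\,\frac{(\log\log N)^r}{(\log\log\log N)^{r-1}}\right)\right\rfloor.
\]

*(a) Any fixed-length encoding of integer waveforms of amplitude at most \(N\) that determines all \(k\)-tap energies within a factor \(1\pm1/2\) uses at least \(L\) bits.*

*(b) For some such waveform, any method that achieves (11) with \(\varepsilon=1/2\) and probability 0.9 for each \(y\), by reading Fourier coefficients of \(y\), needs at least \(0.4L\) of them in the worst case. This holds even if the method is adaptive and knows all of \(x\).*

*Proof.* Implied constants depend on \(r\). Let \(m\) be the product of the first \(r\) primes. Grolmusz's theorem [10], in the form used in [11], gives
\[
\exp\bigl(\Omega((\log n)^r/(\log\log n)^{r-1})\bigr)
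\]
pairs \(u_i,v_i\in\mathbb Z_m^{n-1}\) with \(\langle u_i,v_i\rangle=0\). For \(i\ne j\), the product \(\langle u_i,v_j\rangle\) is nonzero and is 0 or 1 modulo each prime factor of \(m\).

Take \(n=\lfloor\sqrt{\log N}\rfloor\) and keep \(L\) pairs. Append a coordinate 1 to each \(u_i\) and \(-1\) to each \(v_i\). Now \(\langle u_i,v_i\rangle\equiv-1\), while for \(i\ne j\) some prime factor of \(m\) divides \(\langle u_i,v_j\rangle\). Represent all coordinates in \(\{0,\dots,m-1\}\).

Put \(R=m\lfloor N^{1/n}/m\rfloor\), so that \(nL/R\to0\). Define
\[
t_i=\sum_{a=0}^{n-1}u_{ia}R^a,\qquad\xi_j=\frac1m\sum_{b=0}^{n-1}v_{jb}R^{-b},
\]
and let \(g_j\) be an integer nearest to \(N\xi_j\). In the product \(t_i\xi_j\), the terms with \(a>b\) are integers, and those with \(a<b\) total \(O(n/R)\). Also \(t_i/N=O(1/R)\). Hence
\[
t_ig_j/N\equiv\langle u_i,v_j\rangle/m+O(n/R)\pmod1.
\]
Let \(h_i\) be the real filter with
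\[
H_i(g)=\prod_{q\mid m,\ q\text{ prime}}\bigl(1-e^{-2\pi\mathrm i\,(m/q)t_ig/N}\bigr).
\]
It has at most \(2^r\) taps and \(\ell_1\) norm at most \(2^r\). We have \(|H_i(\pm g_i)|\ge c'\) for a constant \(c'>0\), whereas \(|H_i(\pm g_j)|=O(n/R)\) for \(j\ne i\). In particular, the sets \(\{\pm g_i\}\subseteq\mathbb Z_N\) are disjoint.

Put \(s_j(z)=U\cos(2\pi g_jz/N)\), \(y_i=h_i*s_i\), and \(\rho=2^r\sqrt N\). Since \(\|y_i\|\ge c'U\sqrt{N/2}\), a large constant \(U\) ensures \(\|y_i\|\ge4\rho\). For \(b\in\{0,1\}^L\), let \(x^b\) be \(\sum_jb_js_j\) rounded to the nearest integers. Its amplitude is at most \(UL+1\le N\), and
\[
\|h_i*x^b-b_iy_i\|\le\bigl(2^{r-1}+O(UnL/R)\bigr)\sqrt N\le\rho. \tag{12}
\]

For (a), the energy of \(h_i*x^b\) is at most \(\rho^2\) if \(b_i=0\) and at least \(9\rho^2\) if \(b_i=1\). The encoding therefore determines \(b\).

For (b), take \(b=(1,\dots,1)\) and \(y=\pm y_i\), with a uniform index and sign. By (12), a successful fit lies within \(2\rho\) of \(y\), so no fit succeeds for both signs. The transform of \(y\) is supported on \(\{\pm g_i\}\). Fix the randomness of a method that makes at most \(M\) queries. On all-zero answers it touches at most \(M\) of these \(L\) sets, and for every other index its output is the same for both signs. Its success probability is thus at most \(M/L+1/2\), which forces \(M\ge0.4L\). ∎

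**(B) Consequence for Matching Vector Codes.** A *\(k\)-restricted matching vector family* consists of pairs \(u_i,v_i\in\mathbb Z_m^n\) with \(\langle u_i,v_i\rangle=0\) and \(\langle u_i,v_j\rangle\in\Lambda\) for \(i\ne j\). Here \(\Lambda\) is a set of at most \(k-1\) nonzero residues. A family of size \(L\) gives a \(k\)-query locally decodable code with \(L\) message symbols and length \(m^n\) [11].

**Corollary 10.** *Fix \(k\) and \(0<\gamma<1\). Whenever \(m^n\) is sufficiently large, every \(k\)-restricted matching vector family in \(\mathbb Z_m^n\) has size less than \(m^{\gamma n}\). For fixed \(k\), the length of these codes is therefore superpolynomial in the message length, uniformly over all moduli.*

*Proof.* Put \(N=m^n\), \(\zeta=e^{2\pi\mathrm i/m}\), and
\[
P(z)=\prod_{s\in\Lambda}\frac{z-\zeta^s}{1-\zeta^s}.
\]
This polynomial has at most \(k\) terms. Since \(|1-\zeta^s|\ge4/m\), its coefficients have modulus at most \(N^k\).

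The \(v_i\) are distinct. On \(F=\{v_i\}\), the matrix \(Q(v_i,v_j)=P(\zeta^{\langle u_i,v_j\rangle})\) is the identity. It has the form (4), with \(t_l(v_i)=(l-1)u_i\) and constant coefficient matrices. Theorem 2 gives \(1/|F|>N^{-\gamma}\). ∎

**(C) Cost and Scope.** Computing (1) and solving the fit by enumeration take \(N^{O(k)}\) arithmetic operations. Each induction step in Theorem 2 loses an exponential in the constant \(\beta\), so the threshold \(N_0\) is far beyond practical record lengths. No experimental claim is made.

Theorem 8 controls the residual of the fit. The delays themselves need not be identifiable, as a periodic waveform shows. The frequencies depend on \(x\) and must reach the sensor before it measures \(y\).

## 5. Conclusion and Perspectives

For a fixed number of cyclic arrivals and an integer waveform of polynomial amplitude, \(\varepsilon^{-2}N^{o(1)}\) Fourier coefficients of the waveform and of the record suffice for a nearly optimal fit. The waveform need not be sparse or recoverable from these coefficients. From four arrivals on, the worst-case number of coefficients exceeds every power of \(\log N\).

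The exact growth rate between these bounds remains open. It is also open whether three arrivals admit a polylogarithmic bound, and whether the frequencies can be selected in nearly linear time.

## References

[1] The source paper, on Model-Based Adaptive Iterative Hard Thresholding (MAIHT) compressive sensing for volcanic earthquake detection in wireless sensor networks.

[2] A. Eftekhari, J. Romberg, and M. B. Wakin, "Matched filtering from limited frequency samples," *IEEE Transactions on Information Theory*, vol. 59, 2013.

[3] X. Chen and E. Price, "Active regression via linear-sample sparsification," in *Proceedings of COLT*, 2019.

[4] T. Erdélyi, C. Musco, and C. Musco, "Fourier sparse leverage scores and approximate kernel learning," in *Proceedings of NeurIPS*, 2020.

[5] M. S. Crouch and A. McGregor, "Periodicity and cyclic shifts via linear sketches," in *Proceedings of APPROX*, 2011.

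[6] S. Golan, T. Kociumaka, T. Kopelowitz, E. Porat, and P. Uznański, "Improved circular \(k\)-mismatch sketches," arXiv:2006.13673, 2020.

[7] P. Uznański, "Small-space streaming Hamming approximation," arXiv:2611.24768, 2026.

[8] S. Khanna, A. Putterman, and M. Sudan, "Code sparsification and its applications," in *Proceedings of SODA*, 2024.

[9] J.-T. Hsieh, D. Z. Lee, S. Mohanty, A. Putterman, and R. Y. Zhang, "Sparsifying Cayley graphs on every group," arXiv preprint, 2025.

[10] V. Grolmusz, "Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs," *Combinatorica*, vol. 20, 2000.

[11] K. Efremenko, "3-query locally decodable codes of subexponential length," *SIAM Journal on Computing*, vol. 41, 2012.

[12] A. Bhowmick, Z. Dvir, and S. Lovett, "New bounds for matching vector families," *SIAM Journal on Computing*, vol. 43, 2014.

[13] D. Aggarwal, P. Dutta, Z. Li, M. Obremski, and S. Saraogi, "Improved lower bounds for 3-query matching vector codes," in *Proceedings of ITCS*, 2025.

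[14] W. T. Gowers, B. Green, F. Manners, and T. Tao, "Marton's conjecture in abelian groups with bounded torsion," arXiv:2404.02244, 2024.

[15] M. Langberg and L. J. Schulman, "Universal \(\varepsilon\)-approximators for integrals," in *Proceedings of SODA*, 2010.

[16] E. Ben-Sasson and N. Zewi, "From affine to two-source extractors via approximate duality," in *Proceedings of STOC*, 2011.

[17] E. Ben-Sasson, S. Lovett, and N. Ron-Zewi, "An additive combinatorics approach relating rank to communication complexity," *Journal of the ACM*, vol. 61, 2014.

[18] T. Tao and V. Vu, *Additive Combinatorics*, Cambridge University Press, 2006.

[19] H. J. Landau and H. O. Pollak, "Prolate spheroidal wave functions, Fourier analysis and uncertainty, III," *Bell System Technical Journal*, vol. 41, 1962.

[20] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proceedings of ITCS*, 2015.

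[21] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, vol. 12, 2012.
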